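# The Fermat Distance for Infinite-dimensional Functional Data: Exact Limits for Gaussian Curves and Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample Fermat distance can be computed from any collection of curves, but its limit theory assumes a density on a finite-dimensional manifold. We find its limit for two basic infinite-dimensional models. For every Gaussian law of infinite rank, and for a class of mixtures comparable to such a law, the distance between two sampled curves converges in probability to their $\mathcal L^2$ distance after an explicit normalization. No eigenvalue decay condition is needed. For scalar diffusions with bounded drift and a regular volatility bounded above and below, the limit is a conformal metric on $\mathcal L^2$ that depends on the volatility and not on the drift. In both cases the percolation constant has a closed form. The limits persist under sufficiently accurate trajectory reconstruction. For diffusions on a regular grid with sub-Gaussian errors, polylogarithmically many observations per curve suffice. In the Gaussian setting with a fixed labeled sample size, the semi-supervised Fermat $k$-nearest-neighbor classifier therefore reverts to its supervised $\mathcal L^2$ counterpart as unlabeled curves accumulate.

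## 1 Introduction

The sample Fermat distance between two observations is the least cost of travelling between them through the sample, when a hop of length $r$ costs $r^\alpha$ with $\alpha>1$. It originates in Euclidean first-passage percolation (Howard and Newman, 1997). On a $d$-dimensional manifold, it converges after rescaling to a metric that makes high-density regions cheap to cross (Hwang et al., 2016; Groisman et al., 2022; Fernández et al., 2023). Tan, Jian and Zang (2026) extend this convergence to noisy curves on a finite-dimensional manifold and use it for semi-supervised classification.

Their algorithm needs only the $\mathcal L^2$ distances between curves, so it also runs on Gaussian processes and diffusions. Indeed, they test it on a Gaussian model with 50 components. With infinitely many components, however, there is no intrinsic dimension by which to rescale and no density to be sensitive to (Delaigle and Hall, 2010). This raises the question we study: what does the sample Fermat distance estimate when the curves are infinite-dimensional?

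We know of no earlier answer. Recent work treats path-dependent costs (Gallo et al., 2026), conformal metrics on sets of positive reach (Taupin, 2026), and a modified metric that does not require a density (Taupin and Chazal, 2025), all in finite dimension. The closest infinite-dimensional work is Zhong et al. (2026). It concerns graph Dirichlet energies of Gaussian data, and lets the sample size diverge before the bandwidth shrinks. A shortest path chooses its own hop length, so its analysis requires finding the scale at which a sample of size $n$ first contains long paths.

We obtain three results.

- For every Gaussian law of infinite rank, and for mixtures satisfying Assumption A below, we determine the exact first-order asymptotics of the sample Fermat distance. The limit is the $\mathcal L^2$ distance.
- For diffusions satisfying Assumption B, the limit is a conformal metric in which the time-averaged volatility along a curve replaces the density.
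- Both limits survive reconstruction errors of smaller order than the hop scale. This identifies the limit of the weighted $k$-nearest-neighbor ($k$-NN) classifier for a fixed labeled sample size.

The lower bounds count paths. The upper bounds embed a Gaussian autoregression in the sample, using the Poisson functional representation of Li and El Gamal (2018). Path counting is also known to become sharp in high-dimensional continuum percolation (Penrose, 1996). There the medium is homogeneous, whereas our constant reflects the dependence between successive hops under a Gaussian law. Two related phenomena occur in quantization theory: randomly centered small balls govern random codebooks (Dereich and Lifshits, 2005), and volatility governs the coding complexity of diffusions (Dereich, 2008).

Section 2 sets up the problem, and Section 3 states the theorems. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

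## 2 Model and Methodology

### 2.1 Model and Data

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$. The curve $X$ has law $P_X$ on $\mathcal L^2([0,1])$, whose norm is $\|\cdot\|$, and the label $Y$ takes finitely many values. We have $n$ curves, of which the first $n_\ell$ are labeled. When a curve is observed discretely with error, $\hat X_i$ denotes its reconstruction.

### 2.2 Fermat Distance

Fix $\alpha>1$. The *cost* of a path $z_0,\dots,z_M$ is $\sum_{j=1}^M\|z_j-z_{j-1}\|^\alpha$. For a finite set $S$, let $D_S(x,y)$ be the least cost of a path from $x$ to $y$ with intermediate vertices in $S$. Write $D_n$ when $S=\{X_1,\dots,X_n\}$, and $\hat D_n$ when $S=\{\hat X_1,\dots,\hat X_n\}$.

For a positive $C^1$ density $f_X$ on a compact connected $d$-dimensional manifold without boundary, the known limit is

$$
n^{(\alpha-1)/d}D_n(x,y)\to\mu_{\alpha,d}\inf_\Gamma\int_0^1 f_X\{\Gamma(u)\}^{-(\alpha-1)/d}\|\Gamma'(u)\|\,du. \tag{2.1}
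$$

The infimum is over paths from $x$ to $y$ in the manifold, and the percolation constant $\mu_{\alpha,d}$ is defined as a limit. Its counterpart here is

$$
\kappa=\min_{a>0}\frac{(1+a^2)^{\alpha/2}}{a}=\frac{\alpha^{\alpha/2}}{(\alpha-1)^{(\alpha-1)/2}}. \tag{2.2}
$$

For a Gaussian law with covariance eigenvalues $\lambda_1,\lambda_2,\dots$, the counterpart of $n^{-1/d}$ is the *hop scale* $r_n$, defined by

$$
r_n^2=\sup_{\theta>0}\frac{\Lambda(\theta)-\log n}{\theta},\qquad
\Lambda(\theta)=\sum_{k\ge1}\log\frac{1+\sqrt{1+8\theta\lambda_k}}{2}. \tag{2.3}
$$

### 2.3 Weighted $k$-NN Classifier

Given a distance $\mathsf d$ and a target curve $x$, each of the $k$ nearest labeled curves $X_i$ votes for its own label with weight $\exp\{-\beta\,\mathsf d(X_i,x)\}$, where $\beta>0$. The label with the greatest total weight is predicted. We take

$$
\hat d_n(X_i,X_j)=\hat D_n(\hat X_i,\hat X_j)/(\kappa r_n^{\alpha-1}).
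$$

This gives the complete-graph classifier of Tan, Jian and Zang (2026). The normalization only rescales the tuning parameter $\beta$.

## 3 Theoretical Results

We begin with laws comparable to a Gaussian law. Since $D_n$ is translation invariant, the following conditions need only hold after a deterministic shift of $X$.

**Assumption A**

- **(A1)** $\gamma$ is a centered Gaussian law with infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and corresponding orthonormal eigenfunctions $e_k$. The curve $X$ takes values in their closed span $H$.
- **(A2)** $c_0\gamma\le P_X\le c_0^{-1}\,\nu*\gamma$ for some $c_0>0$ and some probability measure $\nu$ on $H$.
- **(A3)** $E\langle X,e_k\rangle^2\le C_0\lambda_k$ for all $k$ and some $C_0\ge1$.

The basic case is $P_X=\gamma$. Condition (A2) requires a positive fraction of the curves to follow $\gamma$ and rules out components that are more concentrated than $\gamma$. Condition (A3) rules out much rougher components.

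**Theorem 1.** *Under (A1) to (A3), with $r_n$ given by (2.3),*

$$
\frac{D_n(X_1,X_2)}{\kappa\, r_n^{\alpha-1}}\longrightarrow\|X_1-X_2\|\quad\text{in probability}.
$$

Section A contains the proof. By exchangeability, the approximation holds, to any fixed accuracy, for all but a vanishing fraction of the pairs in the sample.

The constant has a simple interpretation. In a long path through the sample, a hop that advances by $a$ must also move sideways by about $r_n$ on average. The cost per unit of progress is then $(a^2+r_n^2)^{\alpha/2}/a$, whose minimum is $\kappa r_n^{\alpha-1}$. The sideways distance $r_n$ is insensitive to bounded changes in density, which is why the density disappears from the limit.

One might expect every infinite-dimensional law to behave this way, since the exponent in (2.1) vanishes as $d\to\infty$. Diffusions show otherwise.

**Assumption B**

- **(B1)** $X(0)=x_0$ is fixed and $dX(t)=\mu_Y\{t,X(t)\}\,dt+\sigma\{X(t)\}\,dB(t)$. Here $B$ is a Brownian motion independent of $Y$, and the drift of each class is bounded and measurable.
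- **(B2)** The volatility $\sigma$ is positive and continuously differentiable, and $\sigma$, $1/\sigma$ and $\sigma'$ are bounded.

For $x,y\in\mathcal L^2([0,1])$, define

$$
\bar\sigma(x)=\int_0^1\sigma\{x(t)\}\,dt,\qquad
d_\sigma(x,y)=\inf_\Gamma\int_0^1\bar\sigma\{\Gamma(u)\}^{\alpha-1}\|\Gamma'(u)\|\,du,
$$

where $\Gamma$ ranges over Lipschitz paths from $x$ to $y$ in $\mathcal L^2([0,1])$.

**Theorem 2.** *Under (B1) and (B2), with $r_n=\sqrt2/(\pi\sqrt{\log n})$,*

$$
\frac{D_n(X_1,X_2)}{\kappa\, r_n^{\alpha-1}}\longrightarrow d_\sigma(X_1,X_2)\quad\text{in probability}.
$$

Section B contains the proof. Compared with (2.1), $\bar\sigma$ takes the place of $f_X^{-1/d}$, so it is cheap to travel through curves of low average volatility. As $y\to x$, we have $d_\sigma(x,y)/\|x-y\|\to\bar\sigma(x)^{\alpha-1}$. Taking $x$ constant shows that $d_\sigma$ determines $\sigma$. The drifts, which carry all the information about the labels, do not affect it.

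We next allow reconstruction error. Let $d_\infty$ be the $\mathcal L^2$ distance under Assumption A and $d_\sigma$ under Assumption B, with the corresponding $r_n$. A *tie* means that two labeled curves are equidistant from the target or that the largest vote is shared.

**Theorem 3.** *Suppose that Assumption A or B holds and that $\max_{i\le n}\|\hat X_i-X_i\|=o_P(r_n)$.*

*(i) $\hat d_n(X_1,X_2)\to d_\infty(X_1,X_2)$ in probability.*

*(ii) Fix $n_\ell$, $k\le n_\ell$ and $\beta$, and take $X_{n_\ell+1}$ as the target. The probability that the classifier based on $d_\infty$ has no tie and disagrees with the one based on $\hat d_n$ tends to zero. Under Assumption A, such ties have probability zero.*

*Under Assumption B, bin averaging satisfies the reconstruction condition if each curve is observed at $1/J,2/J,\dots,1$ with independent, centered, uniformly sub-Gaussian errors and $J/(\log n)^4\to\infty$.*

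Section C contains the proof. On a manifold, the sufficient condition of Tan, Jian and Zang (2026) requires $J$ to grow polynomially in $n$. For diffusions, the hops are much longer and the requirement is much weaker. Theorem 3 also shows a different way in which unlabeled curves can fail to help. Under Assumption A, their effect on this classifier vanishes even when every curve is observed exactly.

## 4 Examples

**Brownian motion.** If $\lambda_k\sim V^2/(\pi k)^2$, then

$$
r_n\sim\frac{\sqrt2\,V}{\pi\sqrt{\log n}}, \tag{4.1}
$$

as shown in Section B.1. For standard Brownian curves and $\alpha=2$, Theorem 1 gives

$$
\sqrt{\log n}\;D_n(X_1,X_2)\to\frac{2\sqrt2}{\pi}\|X_1-X_2\|\quad\text{in probability}.
$$

**A perturbed manifold.** Let $X=U+Z$, where $Z\sim\gamma$ is independent of $U\in H$ and $R^2=E\sum_k\langle U,e_k\rangle^2/\lambda_k<\infty$. After centering $U$, the Cameron–Martin formula and Jensen's inequality give $dP_X/d\gamma\ge e^{-R^2/2}$. Hence Assumption A holds, with $\nu$ the law of $U$.

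For instance, take $Z=\varepsilon(\xi+B)$, with $\xi$ standard normal and independent of $B$. Then $U$ may be any absolutely continuous random curve with $E(\|U\|^2+\|U'\|^2)<\infty$, including one that lies on a manifold with pronounced clusters. For every fixed $\varepsilon>0$, the limit retains neither the manifold nor the clusters.

**Perfectly separable classes.** Let two centered Gaussian classes have covariances $\Sigma$ and $2\Sigma$, with $\Sigma$ of infinite rank. Assumption A holds with $\gamma=N(0,\Sigma)$ and $\nu$ a mixture of $\delta_0$ and $\gamma$. The limit of $K^{-1}\sum_{k\le K}\langle X,e_k\rangle^2/\lambda_k$ identifies the class without error. Nevertheless, the Fermat distance converges to the $\mathcal L^2$ distance both within and between the classes.

## 5 Discussion

In both models, the limit of the sample Fermat distance is decided by the fine-scale roughness of the curves. Under Assumption A, the smoothest curves available are equally rough everywhere, and the limit is flat. For diffusions, roughness varies with position and determines the metric.

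The theorems concern typical pairs on the complete graph. They give neither uniform convergence nor an error rate. Since $r_n$ can decay logarithmically, they are compatible with gains from the Fermat distance at moderate sample sizes. They also leave open a growing labeled sample, and classes whose eigenvalues decay at different rates, such as the untruncated version of model (iv) in Tan, Jian and Zang (2026).

# Supplementary Material

We write "whp" for "with probability tending to one" and $\mathbb B(z,R)$ for a closed ball. Constants $c$ and $C$ may change between lines. We use two standard facts about Gaussian measures (Bogachev, 1998):

- The map $z\mapsto\gamma\{\mathbb B(z,R)\}$ is log-concave.
- Decreasing the covariance of a centered Gaussian law does not decrease the measure of a closed symmetric convex set (Anderson's inequality).

## A Proof of Theorem 1

The arguments of this section apply in any separable Hilbert space.

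### A.1 The hop scale

Put $s_k=s_k(\theta)=\sqrt{1+8\theta\lambda_k}$. Then

$$
\Lambda'(\theta)=\sum_k\frac{4\lambda_k}{s_k(1+s_k)},\qquad 2\theta\Lambda'(\theta)=\sum_k(1-s_k^{-1}).
$$

Thus $\Lambda'$ decreases strictly to zero, while $\theta\Lambda'(\theta)$ increases to infinity because the rank is infinite. The latter monotonicity gives

$$
\Lambda(A\theta)\ge\Lambda(\theta)+\theta\Lambda'(\theta)\log A\qquad(A\ge1). \tag{A.1}
$$

For $n\ge2$, the supremum in (2.3) is positive and attained at some $\theta_n$, where $\Lambda'(\theta_n)=r_n^2$. By definition,

$$
\Lambda(\theta)\le\log n+\theta r_n^2,\quad\text{with equality at }\theta=\theta_n. \tag{A.2}
$$

It follows that $\theta_n\to\infty$ and $r_n\to0$. Integrating $\Lambda'(t)\le\min\{\Lambda'(0),\theta_nr_n^2/t\}$ over $[0,\theta_n]$ gives $\log n\le\theta_nr_n^2[1+\log\{\Lambda'(0)/r_n^2\}]$. Hence

$$
\theta_nr_n^2\to\infty,\qquad \log n=o(\theta_nr_n). \tag{A.3}
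$$

### A.2 Lower bound

**Lemma 1.** *Let $Z_0,\dots,Z_m$ be independent with law $\gamma$. Fix vectors $u_1,\dots,u_m,v$ with $\|v\|\le1$, and numbers $\theta,\rho,A>0$ and $\epsilon\in(0,1)$. The probability that there exist reals $a_j$ with*

$$
\sum_{j=1}^m|a_j|\le Am\rho,\qquad \sum_{j=1}^m\|Z_j-Z_{j-1}-u_j-a_jv\|\le m\rho
$$

*is at most $C^m\exp\{m\theta(1+\epsilon)^2\rho^2-m\Lambda(\theta)\}$, where $C$ depends only on $A$ and $\epsilon$.*

*Proof.* We first prove a determinant inequality. Let $\mathsf L_m$ be the $m\times m$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. For $t\in(0,\infty)^m$ with geometric mean $\bar t$, put $T=\operatorname{diag}(t)$ and $\Phi(t)=\log\det(I+T^{1/2}\mathsf L_mT^{1/2})$. We claim that

$$
\Phi(t)\ge m\log\phi,\qquad \phi=\big(1+\sqrt{1+4\bar t}\,\big)^2/4. \tag{A.4}
$$

If $t$ is constant, the three-term recursion gives the determinant as $\sum_{i=0}^m\phi^i(\bar t^{\,2}/\phi)^{m-i}\ge\phi^m$.

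In general, expansion in principal minors shows that the determinant is a polynomial in $t$ with nonnegative coefficients. So $\Phi$ is increasing in each $t_j$ and convex in $(\log t_j)_j$. Concatenate $N$ copies of $t$. By Fischer's determinant inequality, $\Phi$ of the concatenation is at most $N\Phi(t)$. By monotonicity, the same bound holds for each of its windows of length $(N-1)m$.

The windows starting at positions $1,\dots,m$ have coordinatewise geometric mean $(\bar t,\dots,\bar t)$. Convexity and the constant case therefore give $(N-1)m\log\phi\le N\Phi(t)$. Letting $N\to\infty$ proves (A.4).

Now fix radii $b_j>0$ with geometric mean $\bar b$. Put $\vartheta_j=\theta\bar b^2/b_j^2$, so that the $\vartheta_j$ have geometric mean $\theta$. Markov's inequality gives

$$
P(\|Z_j-Z_{j-1}-u_j\|\le b_j\ \forall j)\le e^{m\theta\bar b^2}\,E\exp\Big(-\sum_j\vartheta_j\|Z_j-Z_{j-1}-u_j\|^2\Big).
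$$

The expectation factorizes over coordinates. In coordinate $k$ the increments have covariance $\lambda_k\mathsf L_m$. Completing the square shows that this factor is largest at zero shift, where it equals $e^{-\Phi(t)/2}$ with $t_j=2\vartheta_j\lambda_k$. By (A.4), the probability is at most $\exp\{m\theta\bar b^2-m\Lambda(\theta)\}$, whatever the shifts.

Finally, on the event in the lemma, round each $a_j$ toward zero to a multiple $a_j'$ of $\epsilon\rho/2$. Let $b_j$ be the least positive multiple of $\epsilon\rho/2$ that is at least $\|Z_j-Z_{j-1}-u_j-a_j'v\|$. Then $\bar b\le m^{-1}\sum_jb_j\le(1+\epsilon)\rho$. The possible choices of $(a_j',b_j)_j$ correspond to points of $\mathbb Z^{2m}$ with $\ell^1$ norm at most $2(A+2)m/\epsilon$. There are at most $C^m$ of these, and a union bound completes the proof. ∎

**Lemma 2.** *Suppose that a path from $x$ to $y\ne x$, with increments $\Delta_1,\dots,\Delta_M$, costs at most $\kappa\rho^{\alpha-1}\|x-y\|$. Put $v=(y-x)/\|y-x\|$, $a_j=\langle\Delta_j,v\rangle$ and $A_\alpha=\kappa^{1/(\alpha-1)}$. Then*

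$$
\sum_j\|\Delta_j\|\le A_\alpha M\rho,\qquad \sum_j\|\Delta_j-a_jv\|\le M\rho.
$$

*Proof.* Let $\bar\Delta$, $\bar a$ and $\bar\rho$ be the arithmetic means of $\|\Delta_j\|$, $a_j$ and $\|\Delta_j-a_jv\|$. Since $\bar a=\|x-y\|/M$, Jensen's inequality gives $\bar\Delta^\alpha\le\kappa\rho^{\alpha-1}\bar a$. The first claim follows from $\bar a\le\bar\Delta$. The second follows from $\bar\Delta^\alpha\ge(\bar a^2+\bar\rho^2)^{\alpha/2}\ge\kappa\bar\rho^{\alpha-1}\bar a$, which uses (2.2). ∎

To prove the lower bound, fix $\epsilon\in(0,1/2)$ and condition on $X_1=x$ and $X_2=y$, which are almost surely distinct. Suppose that a self-avoiding path of $m+2$ hops between them costs at most $\kappa\{(1-2\epsilon)r_n\}^{\alpha-1}\|x-y\|$. Lemma 2 forces $m\ge c/r_n$ for large $n$. It then shows that the $m$ inner hops satisfy the two inequalities of Lemma 1 with $\rho=(1-\epsilon)r_n$ and $A=A_\alpha$.

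By (A2), the joint law of the $m+1$ inner vertices is at most $c_0^{-m-1}(\nu*\gamma)^{\otimes(m+1)}$. Condition on the shifts drawn from $\nu$, and apply Lemma 1 at $\theta_n$. By (A.2), such a path exists with probability at most

$$
\sum_{m\ge c/r_n}\Big(\frac n{c_0}\Big)^{m+1}C^me^{m\theta_n(1-\epsilon^2)^2r_n^2-m\Lambda(\theta_n)}
\le\frac n{c_0}\sum_{m\ge c/r_n}\Big(\frac C{c_0}e^{-\epsilon^2\theta_nr_n^2}\Big)^m. \tag{A.5}
$$

This tends to zero by (A.3). Integrating over $(x,y)$ proves the lower bound.

### A.3 Connections at the right order

**Lemma 3.** *Let $z_n$ be random elements of $H$ with $\sup_nE\|z_n\|^2<\infty$. Suppose that $E\langle z_n,e_k\rangle^2\le C_0\lambda_k$ for all $n$ and all $k>K$, with $K$ fixed. For each $\epsilon>0$ there is $A_\epsilon$, depending only on $\epsilon$ and $C_0$, such that*

$$
\limsup_nP\big[\gamma\{\mathbb B(z_n,A_\epsilon r_n)\}<1/(2n)\big]\le\epsilon.
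$$

*Proof.* Fix $A>e$ and put $R^2=Ar_n^2$. For large $n$, choose $\theta$ with $\Lambda'(\theta)=R^2$. Then $\theta R^2\to\infty$. By (A.1), and (A.2) at $A\theta$,

$$
\Lambda(\theta)+\theta R^2(\log A-1)\le\log n.
$$

Put $Q(z)=\sum_k\langle z,e_k\rangle^2/(1+2\theta\lambda_k)$. Since $1+2\theta\lambda_k=(s_k^2+3)/4$, we have $\sum_k\lambda_k/(1+2\theta\lambda_k)\le2R^2$ and

$$
\int e^{-\theta\|y-z\|^2}\gamma(dy)=e^{-\theta Q(z)}\prod_k(1+2\theta\lambda_k)^{-1/2}\ge e^{-\theta Q(z)-\Lambda(\theta)}.
$$

Under the probability measure proportional to $e^{-\theta\|y-z\|^2}\gamma(dy)$, the mean of $\|y-z\|^2$ is at most $2R^2+Q(z)$.

Suppose that $Q(z)\le(\log A-1)R^2$. Then the integral is at least $1/n$. By Markov's inequality, at least half of it comes from the ball about $z$ of squared radius $2(\log A+1)R^2$. That ball therefore has $\gamma$-measure at least $1/(2n)$.

Finally, $EQ(z_n)\le2C_0R^2+O(1/\theta)=\{2C_0+o(1)\}R^2$. By Markov's inequality again, it suffices to take $\log A=1+2C_0/\epsilon$. ∎

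**Lemma 4.** *Let $S$ be a Poisson process with intensity $cn\gamma$. If $\mathbb B(x,R)$ and $\mathbb B(y,R)$ both have $\gamma$-measure at least $1/(2n)$, then $ED_S(x,y)\le CR^{\alpha-1}\|x-y\|$, where $C$ depends only on $c$ and $\alpha$.*

*Proof.* If $\|x-y\|\le3R$, use a single hop. Otherwise, divide the segment into equal pieces of length between $3R$ and $6R$. The balls of radius $R$ about the division points are disjoint. By log-concavity, each has measure at least $1/(2n)$. They are therefore occupied independently, each with probability at least $1-e^{-c/2}$.

Visit one point in each occupied ball. A hop across $l$ pieces costs at most $(8lR)^\alpha$ and requires $l-1$ consecutive empty balls. Summing over $l$ and the starting position gives the bound. ∎

### A.4 A path with the sharp constant

Let $E_K=\operatorname{span}(e_1,\dots,e_K)$, with orthogonal projection $P_K$.

**Lemma 5.** *Fix $K$, distinct $x,y\in E_K$, and $c,\epsilon>0$. Let $S$ be a Poisson process with intensity $cn\gamma$. On an extended probability space there are points $V_0,\dots,V_M$, with deterministic $M\asymp1/r_n$, and a random set of "missed" indices, with the following properties.*

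*(i) If $j$ is not missed, then $V_j\in S$. The indices $0$ and $M$ are whp not missed. In the path through the indices not missed, the hops that skip an index have total cost $o_P(r_n^{\alpha-1})$.*

*(ii) $\max_jE\|V_j-V_{j-1}\|^{2\alpha}=O(r_n^{2\alpha})$, and*

$$
\sum_{j=1}^M\|V_j-V_{j-1}\|^\alpha=\big\{(1+\epsilon)^{\alpha-1}\kappa\|x-y\|+o_P(1)\big\}r_n^{\alpha-1}.
$$

*(iii) With $p_j=x+j(y-x)/M$, the quantity $\max_j\|P_KV_j-p_j\|$ is bounded by a deterministic $o(1)$. The vectors $G_j=V_j-P_KV_j$ share a centered Gaussian law whose covariance is at most that of $\gamma$, and $E\|G_j\|^2\to0$.*

*Proof.* **Step 1: independent clouds.** Let $\gamma_K$ and $\Lambda_K$ be the analogues of $\gamma$ and $\Lambda$ for the coordinates $k>K$. Put $\rho=(1+\epsilon)r_n$ and $M=\lceil\sqrt{\alpha-1}\,\|x-y\|/\rho\rceil$. For large $n$, choose $\theta$ with $\Lambda_K'(\theta)=\rho^2$. Then $\theta\rho^2\to\infty$, so the balls in $E_K$ of radius $\theta^{-1/2}$ about the $p_j$ are eventually disjoint.

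For each $j$, take the points $z\in S$ with $P_Kz$ in the $j$th ball. Their tails $z-P_Kz$ form independent Poisson processes with intensities $N_j\gamma_K$, where $N_j\ge N:=c'n\theta^{-K/2}$ for a constant $c'>0$. Since $\Lambda(\theta)-\Lambda_K(\theta)=(K/2)\log\theta+O(1)$, (A.2) gives

$$
\Lambda_K(\theta)-\log N\le\theta r_n^2+O(1). \tag{A.6}
$$

**Step 2: an autoregression.** Let $\mathcal T_\theta$ be the integral operator on $L^2(\gamma_K)$ with kernel $e^{-\theta\|z-z'\|^2}$. Define

$$
\psi(z)=\prod_{k>K}s_k^{1/4}\exp\Big\{-\frac{(s_k-1)\langle z,e_k\rangle^2}{4\lambda_k}\Big\}.
$$

The product is finite and positive because $s_k-1\le4\theta\lambda_k$. Gaussian integration in each coordinate gives $\int\psi^2d\gamma_K=1$ and $\mathcal T_\theta\psi=e^{-\Lambda_K(\theta)}\psi$. This is the classical leading eigenfunction of the Gaussian kernel (Rasmussen and Williams, 2006, Section 4.3.1). By the Schur test, $\|\mathcal T_\theta\|=e^{-\Lambda_K(\theta)}$, and this identity holds for every $\theta>0$.

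The function

$$
q(z,z')=e^{\Lambda_K(\theta)-\theta\|z-z'\|^2}\psi(z')/\psi(z)
$$

is a transition density with respect to $\gamma_K$, with stationary law $\psi^2\gamma_K$. The coordinates of the stationary chain are independent Gaussian autoregressions, with variances $\lambda_k/s_k$ and correlations $(s_k-1)/(s_k+1)$. Their increments have variances $4\lambda_k/\{s_k(1+s_k)\}$. These sum to $\rho^2$, and each is at most $1/(2\theta)=o(\rho^2)$.

**Step 3: embedding the chain.** Give each tail in cloud $j$ an independent uniform mark in $[0,N_j]$. Add independent points with larger marks to obtain a Poisson process with intensity $\gamma_K\otimes dt$, $t>0$. Draw $G_{-1}\sim\psi^2\gamma_K$ independently. For $j=0,\dots,M$, let $(G_j,t_j)$ be the point $(z,t)$ of the $j$th process that minimizes $t/q(G_{j-1},z)$.

Given the past, the points $(z,t/q(G_{j-1},z))$ form a Poisson process with intensity $q(G_{j-1},z)\gamma_K(dz)\otimes dt$. Hence $(G_j)$ is the stationary chain of Step 2. Moreover, $t_j=\xi_jq(G_{j-1},G_j)$, where the $\xi_j$ are independent standard exponentials, independent of the chain.

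Call $j$ missed if $t_j>N$, and in that case put $V_j=p_j+G_j$. Otherwise let $V_j$ be the point of $S$ with tail $G_j$. Then (iii) holds, since $\sum_{k>K}\lambda_k/s_k\to0$. Also,

$$
\|V_j-V_{j-1}\|^2=\frac{\{1+o(1)\}\rho^2}{\alpha-1}+\|G_j-G_{j-1}\|^2.
$$

By Step 2, $\|V_j-V_{j-1}\|/\rho\to\sqrt{\alpha/(\alpha-1)}$ in every $L^p$ with $p<\infty$, uniformly in $j$. This proves (ii).

**Step 4: runs of missed indices.** Fix $\tau\in(0,1/2)$ with $(1-3\tau/2)(1+\epsilon)^2>1$. Since $E\xi_j^\tau\le1$, the probability that $l$ given consecutive indices are missed is at most

$$
N^{-\tau l}E\prod_{j=0}^{l-1}q(G_{j-1},G_j)^\tau
=N^{-\tau l}e^{(1+\tau)l\Lambda_K(\theta)}\big\langle\psi^{1-\tau},\mathcal T_{(1+\tau)\theta}^{\,l}\psi^{1+\tau}\big\rangle_{L^2(\gamma_K)}.
$$

Gaussian integration gives

$$
\|\psi^{1-\tau}\|_{L^2(\gamma_K)}\|\psi^{1+\tau}\|_{L^2(\gamma_K)}=\prod_{k>K}\big\{1-\tau^2(1-s_k^{-1})^2\big\}^{-1/4}\le e^{\tau^2\theta\rho^2}.
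$$

By (A.1) for $\Lambda_K$, we have $\Lambda_K\{(1+\tau)\theta\}\ge\Lambda_K(\theta)+(\tau-\tau^2/2)\theta\rho^2$. Together with (A.6), these estimates bound the probability by $\eta_n^l$, where

$$
\eta_n=\exp\big[\tau\{\theta r_n^2-(1-3\tau/2)\theta\rho^2+O(1)\}\big]\to0.
$$

In particular, $0$ and $M$ are whp not missed. By (ii) and the Cauchy–Schwarz inequality, the hops that skip an index have expected total cost at most

$$
CM\rho^\alpha\sum_{l\ge1}(l+1)^\alpha\eta_n^{l/2}=o(r_n^{\alpha-1}).
$$

This proves (i). ∎

### A.5 Upper bound

By (A2), each curve can be regarded as drawn from $\gamma$ with probability $c_0$. Thus $\{X_3,\dots,X_n\}$ can be coupled to contain, whp, two independent Poisson processes $S$ and $S'$ with intensity $c_0n\gamma/3$, independent of $(X_1,X_2)$.

Fix $\epsilon$ and $K$. Conditionally on $(X_1,X_2)$, apply Lemma 5 to $S$ with $x=P_KX_1$ and $y=P_KX_2$, which are almost surely distinct. Lemma 3 applies to $X_1$ and $X_2$ by (A3). It applies conditionally to $V_0$ and $V_M$ by Lemma 5(iii).

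Join $X_1$ to $V_0$, and $V_M$ to $X_2$, through $S'$. By Lemma 4 and Markov's inequality, outside an event of probability at most $6\epsilon+o(1)$,

$$
\frac{D_n(X_1,X_2)}{r_n^{\alpha-1}}\le(1+\epsilon)^{\alpha-1}\kappa\|X_1-X_2\|+\frac{CA_\epsilon^{\alpha-1}}{\epsilon}\sum_{i=1}^2\|X_i-P_KX_i\|+o_P(1).
$$

Neither $C$ nor $A_\epsilon$ depends on $K$. Let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Approximation of a monotone sum by an integral, followed by integration by parts, gives

$$
\Psi(z):=\sum_{k\ge1}\log\frac{1+\sqrt{1+z^2/k^2}}2\sim z\int_0^\infty\Big(1-\frac u{\sqrt{1+u^2}}\Big)du=z\qquad(z\to\infty). \tag{B.1}
$$

If $\lambda_k\sim V^2/(\pi k)^2$, it follows that $\Lambda(\theta)\sim V\sqrt{8\theta}/\pi$. Since $\sup_\theta(a\sqrt\theta-\log n)/\theta=a^2/(4\log n)$, this proves (4.1).

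Let $F$ solve $F'=\sigma(F)$ with $F(0)=x_0$. Then $F$ is bi-Lipschitz and $F''$ is bounded. By Itô's formula, the Lamperti transform $W_i=F^{-1}(X_i)$ is, given its label, a Brownian motion with bounded drift. By Girsanov's theorem, its law has a positive density $f$ with respect to Wiener measure $\gamma$, and

$$
\int f^p\,d\gamma<\infty\quad\text{for every real }p. \tag{B.2}
$$

The functional $\bar\sigma$ is Lipschitz on $\mathcal L^2$ and bounded away from zero and infinity. In the rest of this section, $C$ depends only on $\sigma$ and $\alpha$.

### B.2 Upper bound

By (B.2), there is a sequence $\epsilon_n\to0$ with $n\gamma(f<n^{-\epsilon_n})\to0$. Hence $\{W_3,\dots,W_n\}$ can be coupled to contain, whp, two independent Poisson processes $S$ and $S'$ with intensity $n'\gamma/3$, where $n'=\lfloor n^{1-\epsilon_n}\rfloor$. We use Lemmas 3 to 5 with $n'$ in place of $n$. By (4.1), this changes the hop scales only by a factor $1+o(1)$.

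**A polygon.** Condition on $(X_1,X_2)$ and fix $\epsilon,\delta\in(0,1)$. Choose $C^1$ functions $x^0,\dots,x^L$ starting at $x_0$, with consecutive ones distinct, such that

$$
\|x^0-X_1\|\le\delta,\qquad\|x^L-X_2\|\le\delta,\qquad\|x^i-x^{i-1}\|_\infty\le\delta,
$$

$$
\sum_{i=1}^L\bar\sigma(x^{i-1})^{\alpha-1}\|x^i-x^{i-1}\|\le d_\sigma(X_1,X_2)+\delta.
$$

To obtain them, approximate a nearly optimal path by a polygon, perturb its vertices into this dense class of functions, and subdivide its sides. Put $w^i=F^{-1}(x^i)$.

**One side.** On side $i$, use the Hilbert norm $\|u\|_i=\|\sigma(x^{i-1})u\|$. The eigenvalues of Wiener measure in this norm are those of the problem

$$
-u''=\lambda^{-1}\sigma(x^{i-1})^2u,\qquad u(0)=u'(1)=0.
$$

The classical Sturm–Liouville asymptotics give $\lambda_k\sim\bar\sigma(x^{i-1})^2/(\pi k)^2$. By (4.1), the hop scale in this norm is asymptotic to $\bar\sigma(x^{i-1})r_n$.

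The eigenfunctions form an orthogonal basis of the Cameron–Martin space, which contains $w^{i-1}$ and $w^i$. The projections of these two functions on the first $K$ eigenfunctions therefore converge to them uniformly. Take $K$ large, and apply Lemma 5 to these projections and to $S$, in the norm $\|\cdot\|_i$.

By Lemma 5(iii) and Anderson's inequality, $G_j$ is bounded in probability in the $1/4$-Hölder norm. It tends to zero in $\mathcal L^2$, so $\|G_j\|_\infty\to0$ in probability. Thus

$$
\max_jP(\|V_j-w^{i-1}\|_\infty>C\delta)\to0.
$$

When both ends of a hop are uniformly within $C\delta$ of $w^{i-1}$, the mean value theorem gives

$$
\|F(V_j)-F(V_{j-1})\|\le(1+C\delta)\|V_j-V_{j-1}\|_i.
$$

For all other hops, use the Lipschitz bound on $F$. By Lemma 5(i), (ii) and the Cauchy–Schwarz inequality, their total cost is $o_P(r_n^{\alpha-1})$. Also, $\|w^i-w^{i-1}\|_i\le(1+C\delta)\|x^i-x^{i-1}\|$, and projection does not increase this norm. Summing over $i$, the images under $F$ of the $L$ paths have total cost at most

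$$
\big[(1+C\delta)(1+\epsilon)^{\alpha-1}\kappa\{d_\sigma(X_1,X_2)+\delta\}+o_P(1)\big]r_n^{\alpha-1}.
$$

**Joining the sides.** Lemma 3 applies to the ends of these paths in the norms $\|\cdot\|_i$. These norms are equivalent to $\|\cdot\|$ with constants depending only on $\sigma$. The lemma also applies to $W_1$ and $W_2$, because $E\langle W_1,e_k\rangle^2\le\sqrt3\,\|f\|_{L^2(\gamma)}\lambda_k$. We may therefore close all gaps through $S'$, using Lemma 4 in the norm $\|\cdot\|$.

The two outer gaps have length at most $C\delta+o_P(1)$. Outside an event of probability at most $6\epsilon+o(1)$, they cost at most $C_\epsilon\delta r_n^{\alpha-1}$, where $C_\epsilon$ does not depend on $\delta$, $L$ or $K$.

The inner gaps become arbitrarily short as $K$ grows. Use Lemma 3 and Markov's inequality at level $\epsilon/L$, and then take $K$ large. These gaps cost at most $\delta r_n^{\alpha-1}$ in total, outside a further event of probability at most $6\epsilon+o(1)$. Letting $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$ proves the upper bound.

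### B.3 Lower bound

Fix $\epsilon\in(0,1/4)$. We will choose a large integer $m$ and a small $\eta>0$, neither depending on $n$.

**Claim.** *Whp, every self-avoiding path of $m+2$ hops in the sample, with endpoints $x$ and $y$, costs at least $\kappa\{(1-3\epsilon)\bar\sigma(x)r_n\}^{\alpha-1}\|x-y\|$.*

Divide $[0,1]$ into $N=\lceil\eta\log n\rceil$ equal cells $I$ with left endpoints $t_I$. A cell is *rough* for a function if the oscillation of the function there exceeds $\eta$. Under $\gamma$, cells are rough independently, each with probability at most $4e^{-\eta^2N/8}\le4n^{-\eta^3/8}$.

Call a function *regular* if it has at most $N_0$ rough cells. For a large constant $N_0$, irregularity has probability $O(n^{-4})$ under $\gamma$, and hence $O(n^{-2})$ under $f\gamma$ by (B.2). So whp all the $W_i$ are regular.

Now take independent Wiener paths $w,Z_0,\dots,Z_m,w'$. Condition on $w$ and $w'$, with $w$ regular, and put $x=F(w)$, $y=F(w')$ and $R=\bar\sigma(x)r_n$. We bound the probability that all $Z_j$ are regular and that the path $x,F(Z_0),\dots,F(Z_m),y$ violates the claim. Denote its increments by $\Delta_0,\dots,\Delta_{m+1}$, and take $a_j$ and $v$ from Lemma 2.

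**Linearizing $F$.** On this event, Lemma 2 gives $\|Z_j-w\|\le Cmr_n$. Thus the number of cells on which $|Z_j-w|>\eta$ throughout is at most $Cm^2r_n^2N/\eta^2=O(1)$. Let $\mathcal B$ consist of these cells, for all $j$, together with the rough cells of $w,Z_0,\dots,Z_m$. Then $|\mathcal B|\le N_1$ for a constant $N_1$, and

$$
|Z_j(t)-w(t_I)|\le3\eta\qquad(t\in I,\ I\notin\mathcal B).
$$

Let $\omega$ be the step function equal to $\omega_I=\sigma\{x(t_I)\}=F'\{w(t_I)\}$ on $I$. Outside $\mathcal B$,

$$
|\Delta_j-\omega(Z_j-Z_{j-1})|\le C\eta|\Delta_j|\qquad(1\le j\le m).
$$

Let $\Pi$ be the orthogonal projection that sets a function to zero on $\mathcal B$ and subtracts its mean on every other cell. Put $\tilde Z_j=\Pi(\omega Z_j)$. For $m$ large and $\eta$ small, Lemma 2 gives $\sum_{j=1}^m|a_j|\le A_\alpha m(1-2\epsilon)R$ and

$$
\sum_{j=1}^m\|\tilde Z_j-\tilde Z_{j-1}-a_j\Pi v\|\le(m+2)(1-3\epsilon+C\eta)R\le m(1-2\epsilon)R. \tag{B.3}
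$$

**Counting paths.** Fix one of the at most $(N+1)^{N_1}$ possible sets $\mathcal B$. Brownian motion with its mean removed on each cell has independent restrictions to the cells, each with eigenvalues $(\pi kN)^{-2}$. So the $\tilde Z_j$ are independent centered Gaussian vectors with eigenvalues $\omega_I^2/(\pi kN)^2$, for $k\ge1$ and $I\notin\mathcal B$.

At $\theta=(\log n)/R^2$, the function $\Lambda$ of this law equals

$$
\sum_{I\notin\mathcal B}\Psi\Big(\frac{2\omega_I\log n}{\bar\sigma(x)N}\Big).
$$

Each argument of $\Psi$ is at least $1/(C\eta)$. Since $\mathcal B$ contains the rough cells of $w$, we also have $N^{-1}\sum_{I\notin\mathcal B}\omega_I\ge\bar\sigma(x)-C\eta-o(1)$. By (B.1), the sum is at least $(2-\epsilon/2)\log n$ for small $\eta$ and large $n$, uniformly in $w$ and $\mathcal B$.

Since $(1+\epsilon)^2(1-2\epsilon)^2\le1-\epsilon$, Lemma 1 shows that such $a_j$ satisfying (B.3) exist with probability $O(n^{-m(1+\epsilon/2)})$. Sum over $\mathcal B$ and integrate over $(w,w')$. By (B.2) and Hölder's inequality, the corresponding probability for $m+3$ independent draws from $f\gamma$ is $O(n^{-m(1+\epsilon/4)})$. There are at most $n^{m+3}$ paths, so the claim follows when $m>12/\epsilon$.

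**Conclusion.** Take a self-avoiding optimal path from $X_1$ to $X_2$. By the upper bound, its cost is $o_P(1)$, and hence so is its longest hop. Cut it into blocks of $m+2$ hops, with endpoints $x^0=X_1,x^1,\dots,x^L$, leaving fewer than $m+2$ hops at the end. Then $d_\sigma(x^L,X_2)=o_P(1)$ and, uniformly in $i$,

$$
d_\sigma(x^{i-1},x^i)\le\{1+o_P(1)\}\bar\sigma(x^{i-1})^{\alpha-1}\|x^i-x^{i-1}\|.
$$

The claim and the triangle inequality give

$$
D_n(X_1,X_2)\ge\kappa\{(1-3\epsilon)r_n\}^{\alpha-1}\{d_\sigma(X_1,X_2)-o_P(1)\}.
$$

Letting $\epsilon\to0$ completes the proof. ∎

## C Proof of Theorem 3

We first bound the number of hops of a path by its cost. Under Assumption A, apply Lemma 1 with $v=0$, $\rho=r_n/2$ and $\epsilon=1/2$. The union bound (A.5) shows that, whp, every self-avoiding path in the sample with $m\ge1/r_n$ hops has length at least $mr_n/2$.

Under Assumption B, the same holds for paths through the $W_i$. Indeed, (B.2) gives $\max_if(W_i)\le n^{1/4}$ whp. At $\theta=(\log n)/r_n^2$, Wiener measure has $\Lambda(\theta)\sim2\log n$. The union bound is therefore

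$$
\sum_{m\ge1/r_n}n^{5(m+1)/4}\,C^m\,n^{m\{9/16-2+o(1)\}}\to0.
$$

Since $F$ is bi-Lipschitz, the length bound transfers to the $X_i$ up to a constant.

In both cases, Jensen's inequality shows that, whp, every self-avoiding path with $m$ hops and cost $\mathcal C$ satisfies $m\le r_n^{-1}+C\,\mathcal C\,r_n^{-\alpha}$. Let $\hat{\mathcal C}$ be the cost of the same path through the reconstructed curves, and put $\delta_n=\max_i\|\hat X_i-X_i\|$. Minkowski's inequality gives, simultaneously for all these paths,

$$
\big|\hat{\mathcal C}^{1/\alpha}-\mathcal C^{1/\alpha}\big|\le2\delta_nm^{1/\alpha}\le C\frac{\delta_n}{r_n}\Big\{r_n^{(\alpha-1)/\alpha}+\mathcal C^{1/\alpha}\Big\}.
$$

Minimizing over paths and applying Theorem 1 or 2 proves (i).

For (ii), the $n_\ell$ distances to the target converge jointly in probability. In the absence of a tie, the prediction is a locally constant function of these distances, which proves the first assertion. Under (A2), spheres have $P_X$-measure zero, as they do under every translate of $\gamma$. Given the target $x$, the variables $e^{-\beta\|X_i-x\|}$ are therefore independent and atomless. A tie would impose one of finitely many nontrivial linear relations on them, so it has probability zero.

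Finally, under Assumption B, let $\hat X_i$ be the average of the observations on each of $\lceil\sqrt J\rceil$ equal bins. On each bin, the oscillation of $X_i$ and the averaged error both have sub-Gaussian tails at scale $J^{-1/4}$. A union bound over curves and bins gives

$$
\delta_n=O_P\big\{J^{-1/4}\sqrt{\log(nJ)}\big\}.
$$

This is $o_P(r_n)$ when $J/(\log n)^4\to\infty$. ∎
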